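# The Optimal Exponent of Locally Adaptive Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a forecaster that faces adversarial labels in $[0,1]$ and must be calibrated on every time interval at once. We characterize the best exponent $\gamma_{\rm loc}$ for which the $\ell_1$ calibration error of each interval $I\subseteq[T]$ can be kept below $|I|^{\gamma_{\rm loc}}T^{o(1)}$. It is the smallest exponent that satisfies an asymmetric inequality for the record probabilities of random sequences. One forecaster attains it against adaptive adversaries, and an oblivious adversary rules out every smaller exponent. If $\gamma_{\rm glob}$ is the optimal exponent for the whole horizon, then $\gamma_{\rm glob}\le\gamma_{\rm loc}\le\min\{\max(\gamma_{\rm glob},3/5),\,\gamma_{\rm glob}+0.011\}$. The characterization is variational, and the forecaster is not computationally efficient.

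## 1 Introduction

A forecast can look calibrated over a year and be badly wrong in each month. Kaur, Gibbs and Jordan (2026) therefore ask that multi-objective guarantees hold on local time intervals. Their Fixed Share method does this for a chosen interval width and a finite set of objectives. For calibration, one must also choose a number of bins. In their experiments, multicalibration algorithms adapt slowly even with these modifications.

This raises a basic question: how well can a single forecaster be calibrated on all intervals, with no width and no bins to choose? For regret, the analogous requirement costs only logarithmic factors, because learners for different widths can be mixed. Calibration resists that argument. The best forecasters make deliberate errors that they expect to cancel later, and the right sign for such an error depends on the width at which it will be judged.

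We answer the question with matching upper and lower bounds on the exponent.

### 1.1 Peek at results

Suppose the label mean moves through ranks $X_1,X_2,\ldots\in[n]$. A positive error made at step $i$ cannot be cancelled if all later ranks are higher. A negative error cannot be cancelled if they are all lower. Let $a_i$ and $b_i$ be the conditional probabilities of these two events. We prove that the rate $|I|^\gamma T^{o(1)}$, for $1/2<\gamma\le2/3$, is achievable on all intervals **if and only if** every random sequence of at most $h$ ranks in $[n]$ satisfies

$$
\mathbb E\sum_i a_i^{\theta}b_i^{1-\theta}\le n^{2\gamma-1}h^{\gamma},
\qquad \theta=\theta(\gamma):=\min\Big\{\frac12,\frac{2\gamma-1}{1-\gamma}\Big\}. \tag{1}
$$

Calibration over the whole horizon corresponds to $\theta=1/2$ (Noarov, 2026). Local adaptivity changes only this one exponent.

For an example, let the ranks descend from $n$ and stop at a uniformly random time, so that $b_i=1$ and $a_i\ge1/n$. Repeat this pattern at ever higher ranks. Negative errors are then costly within each repetition, while positive errors survive rarely but accumulate forever. The left side of (1) is at least $n^{1-\theta}/2$, which excludes every $\gamma<(7-\sqrt{13})/6\approx0.566$. With $\theta=1/2$, the same sequence would exclude nothing above $1/2$.

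### 1.2 Related work

Lee et al. (2022) introduced the minimax framework for online multi-objective learning and obtained interval guarantees by adding objectives. Kaur et al. (2026) instead use Fixed Share (Herbster and Warmuth, 1998). Daniely et al. (2015) showed that interval guarantees imply switching guarantees, and our Lemma 1 is a converse. Liu et al. (2026) and Huang et al. (2026) adapt calibration to nonstationarity, but measure the error over the whole horizon. We know of no published characterization of the all-interval rate.

For the whole horizon, Foster and Vohra (1998) obtained error $T^{2/3}$. Qiao and Valiant (2021) introduced sign preservation to prove lower bounds, and Dagan et al. (2025) used it to go below $2/3$. See also Dai and Fishelson (2026), arXiv:2612.20611 and arXiv:2612.26869.

The closest work is Noarov (2026), which characterizes the global exponent by a weighted record game. We borrow that game and its duality, the use of products and reflections of rank sequences, and the idea of passing weights through several resolutions. Cancelling old errors first is the bias removal step of Dagan et al. Our surrogate means follow Foster (1999), Noarov et al. (2025) and Zhang (2026).

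The new ingredients are the asymmetric inequality and its lower bound, a weight rule that serves all widths, a control on noise of the unwanted sign, and Lemma 1.

### 1.3 Preliminaries

In round $t\in[T]$ the forecaster chooses a distribution on $[0,1]$. The adversary sees the history and this distribution and chooses $y_t\in[0,1]$. The forecast $p_t$ is then drawn. An *oblivious* adversary draws all labels in advance.

**Definition 1 (Calibration error).** For a set $A$ of rounds,
$$\mathrm{Cal}(A)=\sum_p\Big|\sum_{t\in A:\,p_t=p}(y_t-p)\Big|.$$

This is the multi-objective error for the objectives $\phi(p)(y-p)$, with $\phi:[0,1]\to\{\pm1\}$, evaluated at the realized forecasts.

We use one external result about calibration.

**Fact (Noarov, 2026).** For binary labels, the minimax value of $\mathbb E\,\mathrm{Cal}([T])$ is $T^{\gamma_{\rm glob}+o(1)}$, where $0.58008<\gamma_{\rm glob}<0.60791$.

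**Definition 2 (Records).** A step of a finite sequence is a *plus record* if all later entries are strictly larger, and a *minus record* if all are strictly smaller. For a random sequence, let $a_i$ and $b_i$ be the probabilities of these events for step $i$, given the first $i$ entries. Let $W_\theta(n,h)$ be the supremum of $\mathbb E\sum_i a_i^\theta b_i^{1-\theta}$ over sequences in $[n]$ of possibly random length at most $h$.

**Definition 3 (Local exponent).** Call $\gamma\in(1/2,2/3]$ *admissible* if $W_{\theta(\gamma)}(n,h)\le n^{2\gamma-1}h^\gamma$ for all $n,h$. Let $\gamma_{\rm loc}$ be the smallest admissible value.

A sequence has at most $\min(n,h)$ records of each sign, so $2/3$ is admissible. Reflection and Hölder's inequality show that $W_\theta$ is nonincreasing on $(0,1/2]$, so admissibility passes to larger $\gamma$. The minimum exists by continuity and the example in Section 1.1.

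## 2 Methods

Fix an admissible $\gamma\ge0.58$. Put
$$c=2\gamma-1,\qquad r=1/\theta(\gamma)-1,\qquad \psi(\lambda)=\min(\lambda,\lambda^r).$$
Then
$$1\le r\le8\gamma-3,\qquad (r+1)c\ge1-\gamma. \tag{2}$$

We describe a forecaster for at most $S\le T$ rounds. Lemma 1 will combine copies of it. Its parameters are
$$n=2^{\lceil(\log T)^{3/4}\rceil},\qquad B=12\cdot2^{\lceil\sqrt{\log T}\rceil},\qquad D=\lceil\log_nT\rceil+1.$$

### 2.1 Accounts and surrogate means

An *account* has a forecast value $p$ and a balance, initially zero. Using it means forecasting $p$ and adding $y_t-p$ to the balance. Values outside $[0,1]$ are clipped when announced, which cannot increase any $\mathrm{Cal}(A)$.

The procedure below chooses an account deterministically from the history and a *mean* $\mu_t\in[0,1)$. Lemma 2 supplies means such that any $k$ consecutive uses of one account satisfy
$$\Big|\sum(y_t-\mu_t)\Big|\le\sqrt{Hk}\le\delta k+\frac H{4\delta}\qquad\text{for all }\delta>0, \tag{3}$$
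where $8\le H=O(\log T)$. We call $\mu_t-p$ the *drift* of a use.

A *cell* is a half-open $n$-adic subinterval of $[0,1)$. We split the rounds into $3^D$ classes by the residues modulo 3 of the first $D$ base-$n$ digits of $\mu_t$, and treat each class separately. Within a class, a mean outside a previously visited cell of width $w\ge n^{-D}$ is at distance at least $2w$ from it.

### 2.2 Leaves

A *leaf* serves at most $s$ rounds whose means lie in one cell. A positive leaf keeps its negative error very small by building a cushion at each value before moving past it. A negative leaf is its mirror image.

> **Algorithm 1: Positive leaf with cell $v$ of width $w$ and resolution $m$.**
>
> Set $\delta=w/m$, $\kappa=H/\delta$ and $j=0$. For $i=0,\ldots,m-1$, open an account with value $\inf v+(i-1)\delta$ and balance $E_i=0$. On receiving $\mu\in v$:
>
> 1. Set $i=\lfloor(\mu-\inf v)/\delta\rfloor$.
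> 2. While $j<i$ and $E_j\ge3\kappa$, increase $j$. While $j\ge i+3$ and $E_j\le\kappa$, decrease $j$.
> 3. If $j<i$, use account $j$ (*fill*). If $j\ge i+3$, use account $j$ (*drain*). Otherwise use account $i$ (*rest*).

The drift lies in $[\delta,2w]$ for a fill, in $[-w,-\delta]$ for a drain, and in $[\delta,2\delta]$ for a rest.

### 2.3 Nodes and the ledger

A *node* has a cell $V$, a budget $S'$ of rounds and a *tilt* $\lambda>0$. It aims at positive error about $\psi(\lambda)|V|^cS'^\gamma$ and negative error about $\psi(1/\lambda)|V|^cS'^\gamma$. Write $\Lambda=\max(\lambda,1/\lambda)$ and $w=|V|/n$. The *position* of a round is the subcell of width $w$ containing its mean. The root has cell $[0,1)$, budget $S$ and tilt 1.

**Streams.** A node sorts its rounds into *streams*. A stream is a sequence of *sessions* that do not overlap in time, and a session is a set of rounds with a common position. Every round enters the single stream of level 0 as its own session, which ends with that round.

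When the first round of a session enters a stream, let $\tau^+$ count the sessions at its position, itself included, since the stream's last session at a lower position. Define $\tau^-$ in the same way with "higher".

- If $\max(\tau^+,\tau^-)\le B$, the session opens a new *child*, which receives its rounds.
- Otherwise the session is *promoted*. Promoted sessions are grouped greedily into *phases* of at most $B$ sessions and at most two positions. The stream feeds two streams of the next level. The rounds of a phase at its first position form one session of the first stream, and those at its second position form one session of the second. Both sessions end as soon as the next phase starts.

**Children.** A child opened at level $j$ has the session's position as its cell and has budget $s_j=\min(B^j,S')$. Put $\zeta=s_jw^2$.

- If $\zeta<(n\Lambda)^4$, the child is a leaf, positive if $\lambda\ge1$ and negative otherwise. Its resolution $m\ge1$ is the least power of two with $m\ge\zeta^{1-\gamma}/\Lambda$.
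- Otherwise the child is a node, with tilt chosen by the rule of Lemma 3. Each stream runs one copy of that rule for each pair $(\tau^+,\tau^-)$, fed with the positions of the corresponding sessions. Its length parameter is $h_j=(6/B)^jS'$, rounded up to a power of two.

**The ledger.** When a session ends, its child *closes*, together with all open descendants. A closing leaf transfers each balance to a permanent *ledger* account with the same cell, sign, resolution and index.

A ledger account is *cleanable* if its balance is at least 2 and $\mu_t$ lies left of its cell, or if its balance is at most $-2$ and $\mu_t$ lies right of its cell. Whenever a round is about to enter a stream, we first look for a cleanable account. If there is one, we use it and the round goes no further. Among positive accounts we prefer the cell with the rightmost left endpoint, breaking ties in a fixed order, and symmetrically among negative accounts. A cleaning has drift at least its cell's width in absolute value, directed towards zero.

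## 3 Theory

All proofs are in Appendix A. The first lemma applies to any multi-objective problem.

**Lemma 1 (Switching implies local adaptivity).** Let $\mathrm{err}(A)=\sup_{\ell\in\mathcal L}\sum_{t\in A}\ell(p_t,x_t,y_t)$ for objectives with values in $[-1,1]$. Let $0<\gamma\le1$ and $M\ge1$. Suppose that for each $S\le T$, some algorithm for at most $S$ rounds ensures against every adversary, with probability $1-\epsilon$, that
$$\sum_{j\le k}\mathrm{err}(I_j)\le Mk^{1-\gamma}S^\gamma\quad\text{for all $k$ and all disjoint intervals }I_1,\ldots,I_k. \tag{4}$$
Then one algorithm ensures $\mathrm{err}(I)\le O(M\log^2T)\,|I|^\gamma$ for all intervals $I\subseteq[T]$, with probability $1-(1+\log_2T)\epsilon$.

The next three lemmas analyze the parts of Section 2.

**Lemma 2 (Surrogate means).** The forecaster can draw the means so that (3) holds throughout with probability $1-T^{-2}$.

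**Lemma 3 (Tilts for all widths).** Let $\gamma$ be admissible, let $n,h$ be powers of two, and let $\lambda>0$ and $\Lambda=\max(\lambda,1/\lambda)$. There is an online rule for at most $h$ positions in $[n]$ that gives step $i$ a tilt $\lambda_i\in[(n^c\Lambda)^{-1},n^c\Lambda]$ and a *duration* $d_i\ge1$, with $\sum_id_i=\tilde O(h)$. For every interval $J$ of steps, with $d(J)=\sum_{i\in J}d_i$,
$$\sum_{i\text{ plus record of }J}\psi(\lambda_i)\le\tilde O(n^c)\min\{\psi(\lambda)h^\gamma,\ \Lambda\,d(J)^\gamma\}.$$
The same holds for minus records, with $1/\lambda_i$ and $1/\lambda$ in place of $\lambda_i$ and $\lambda$. Here $\tilde O$ hides factors polylogarithmic in $nh$.

If a balance moves from $R$ to $R'$, its *positive growth* is $(R'_+-R_+)_+$ and its *negative growth* is $(R'_--R_-)_+$. Its *growth* is their sum.

**Lemma 4 (Leaves).** Under (3), a leaf's balances of its own sign total at most $4m\kappa+3\delta s$ in absolute value, and those of the other sign total at most $\kappa$. Its total growth over $k$ consecutive rounds is $O(\min\{wk,m\kappa\}+\delta k+\sqrt{Hk})$.

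Together they give the switching bound.

**Lemma 5.** For admissible $\gamma\ge0.58$, under (3), the forecaster of Section 2 satisfies (4) with $\mathrm{err}=\mathrm{Cal}$ and $M=\exp(O(\log^{3/4}T))$.

We can now state the main results.

**Theorem 1 (Upper bound).** For every $T$ there is a forecaster such that, against every adaptive adversary, with probability at least $1-1/T$,
$$\mathrm{Cal}(I)\le|I|^{\gamma_{\rm loc}}\exp\big(O(\log^{3/4}T)\big)\qquad\text{for all intervals }I\subseteq[T].$$

**Theorem 2 (Lower bound).** For every $\gamma<\gamma_{\rm loc}$ there is $\epsilon>0$ with the following property. For all large $T$, an oblivious adversary with binary labels forces every forecaster to have
$$\mathbb E\max_{I}\frac{\mathrm{Cal}(I)}{|I|^\gamma}\ge T^\epsilon.$$

Thus adaptive and oblivious adversaries give the same local exponent.

**Corollary 1 (The price of local adaptivity).**
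$$\gamma_{\rm glob}\le\gamma_{\rm loc}\le\min\big\{\max(\gamma_{\rm glob},3/5),\ \gamma_{\rm glob}+0.011\big\}.$$
In particular, $0.58008<\gamma_{\rm loc}<0.60791$. The two exponents are equal if and only if (1) holds at $\gamma=\gamma_{\rm glob}$.

## 4 Application to Multicalibration

Let $\mathcal F$ be a class of group indicators whose Venn diagram has $q$ nonempty regions. The experiments of Kaur et al. (2026) use disjoint groups, for which $q\le|\mathcal F|+1$. Let $I_f=\{t\in I:f(x_t)=1\}$.

**Corollary 2.** With probability $1-q/T$, one forecaster satisfies
$$\mathrm{Cal}(I_f)\le q^{1-\gamma_{\rm loc}}|I_f|^{\gamma_{\rm loc}}\exp\big(O(\log^{3/4}T)\big)$$
for all intervals $I$ and all $f\in\mathcal F$. The exponent of $|I_f|$ is optimal whenever some group is nonempty.

## 5 Discussion

The optimal all-interval exponent is determined by (1), so every exponent that any forecaster attains on all intervals is also attained by Theorem 1, up to $T^{o(1)}$.

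Three limitations remain. First, we have no closed form for $\gamma_{\rm loc}$, and we do not decide whether it strictly exceeds $\gamma_{\rm glob}$. A strict gap would require $\gamma_{\rm glob}<3/5$, and would be witnessed by a single finite random sequence violating (1) at $\gamma_{\rm glob}$. Second, the overhead in Theorem 1 makes it vacuous for intervals shorter than $\exp(O(\log^{3/4}T))$. Third, the forecaster depends on $T$ and $\gamma_{\rm loc}$, and uses tables obtained from exponentially large convex programs.

## A Proofs

### A.1 Proof of Lemma 1

Run copies with budgets $\lfloor T/2^j\rfloor$ for $j=0,1,\ldots$. Each round is offered to the copies in order until one accepts it. Put $M'=M(2+2\log_2T)^\gamma$.

For each power of two $z\le T$, each copy keeps a marker. When some interval of its accepted rounds since the marker has error at least $z$, the copy *triggers*. It moves the marker to the present and declines the next $\lfloor(z/M')^{1/\gamma}\rfloor$ rounds offered to it.

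In a copy with budget $S$, any $k$ triggers at $z$ produce $k$ disjoint intervals of error at least $z$. By (4), $k\le S(M/z)^{1/\gamma}$. Summing over $z$, the copy declines at most $S/2$ rounds, so the next copy stays within its budget.

Given $I$, let $z$ be the least power of two with $z\ge M'|I|^\gamma$. We may assume $z\le T$, since $\mathrm{err}(I)\le T$. A trigger at $z$ within $I$ is followed by at least $|I|$ declined rounds, so it occurs at that copy's last accepted round in $I$. Each copy therefore has error at most $z+1$ on $I$. Subadditivity of $\mathrm{err}$ finishes the proof. ∎

### A.2 Proof of Lemma 2

Name a leaf's accounts by its opening round and their indices. There are then $\mathrm{poly}(T)$ possible accounts. For each account, starting time and $\eta\in\{\pm2^{-i}:1\le i\le1+\log_2T\}$, keep a weight, initially 1. Multiply it by $1+\eta(y_t-\mu_t)$ at each use of the account from that starting time on. Let $Q$ be the total weight.

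A candidate mean $\mu\in\{0,1/T,\ldots,1-1/T\}$ determines an account, and would change $Q$ by $F(\mu)(y-\mu)$ for a known $F$ with $|F|\le Q$. If $F(0)\le0$, choose $0$. If $F(1-1/T)\ge0$, choose $1-1/T$. Otherwise mix two adjacent candidates so that $\mathbb EF=0$. In each case the expected increase of $Q$ is at most $Q/T$, for every $y$.

By Ville's inequality, all weights stay below $\mathrm{poly}(T)$ with probability $1-T^{-2}$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get $\eta\sum(y_t-\mu_t)\le\eta^2k+O(\log T)$. Optimizing $\eta$ gives (3). ∎

### A.3 Proof of Lemma 3

**Step 1: a base rule.** For any $n',h'$ there is an online rule that outputs $u_i>0$ such that every sequence of at most $h'$ entries in $[n']$ satisfies
$$\sum_{\text{plus records}}u_i^r+\sum_{\text{minus records}}u_i^{-1}\le3n'^ch'^\gamma. \tag{5}$$
Indeed, the left side is convex in the finite table of outputs. By the minimax theorem, it suffices to respond to a known law. Then $\inf_u(a_iu^r+b_i/u)\le2a_i^\theta b_i^{1-\theta}$, and admissibility applies.

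**Step 2: a rule for width $s$.** Cut the steps into periods of length $s$. At the end of each period, *mark* the lowest position visited in it. At step $i$, first erase all marks strictly above $X_i$.

If $X_i$ is marked, output $u_i=n^{-c}$. Otherwise let $G$ be the largest dyadic interval of $[n]$ that contains $X_i$ and no mark. Feed $X_i$ to a copy of the base rule, with parameters $(|G|,s)$, that belongs to $G$ and the current period. Output its answer multiplied by $(|G|/n)^c$.

We claim:

- (a) If $|J|\le ks$ for an integer $k\ge1$, the plus records of $J$ have $\sum u_i^r=\tilde O(n^c(ks)^\gamma)$.
- (b) If $|J|\le s$ and no mark is erased during $J$, the minus records of $J$ have $\sum u_i^{-1}=\tilde O(n^cs^\gamma)$.

A record of $J$ is also a record of the sequence that its copy has received by the end of $J$, so (5) applies to it.

*Proof of (a).* A given $G$ receives plus records of $J$ in at most two periods. Suppose it received $i_1<i_2<i_3$ in three different periods. The minimum of the middle period lies between $X_{i_1}$ and $X_{i_2}$, hence in $G$. Its mark is still present at $i_3$, a contradiction.

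If $G\ne[n]$ receives a plus record $i$, the parent of $G$ contains a mark at or below $X_i$. Either this is one of the at most $k$ marks placed during $J$, or it was placed earlier, in which case the parent contains $\min_JX$. So at most $\min(z,4k)$ intervals of size $n/z$ receive plus records. By (5) and (2), they contribute at most
$$6\min(z,4k)\,z^{-(r+1)c}n^cs^\gamma\le6(4k)^\gamma n^cs^\gamma.$$
For the same reason, at most $\min(n,k+1)$ plus records occur at marked positions. They contribute at most $(k+1)^\gamma n^{1-\gamma-rc}\le(k+1)^\gamma n^c$. Summing over $z$ proves (a).

*Proof of (b).* The interval meets at most two periods. Within each, the marks are fixed and lie at or below every position visited in $J$. So every $G\neq[n]$ that is used has the highest mark in its parent. Thus $O(\log 2n)$ copies are used, and each contributes at most $3n^cs^\gamma$. The only marked position that can be visited is the highest mark, which contributes at most $n^c$.

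**Step 3: all widths at once.** By symmetry assume $\lambda\le1$, so that $\psi(\lambda)=\Lambda^{-r}$ and $\psi(1/\lambda)=\Lambda$. For each power of two $s\le h$, run the rule of Step 2 and its mirror image, with outputs $u_i^{(s)}$ and $\bar u_i^{(s)}$. Define
$$
\lambda_i^{(s,s')}=\begin{cases}u_i^{(s')}/\Lambda,&s\ge s',\\[2pt] \Lambda/\bar u_i^{(s)},&s<s',\end{cases}
\qquad\quad \lambda_i=\min_s\max_{s'}\lambda_i^{(s,s')}.
$$
Let $d_i$ be 1, plus $s$ for each mark erased at step $i$ by either rule of width $s$, summed over $s$. Each such rule places at most $h/s$ marks, so $\sum d_i=\tilde O(h)$.

Given $J$, let $\sigma$ be either $h$ or a power of two with $d(J)<\sigma\le h$. Then $|J|\le\sigma$, and no mark of width $\sigma$ is erased during $J$. We have
$$\psi(\lambda_i)\le\sum_{s'}\psi\big(\lambda_i^{(\sigma,s')}\big),\qquad \psi(1/\lambda_i)\le\sum_s\psi\big(1/\lambda_i^{(s,\sigma)}\big).$$

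Sum the first inequality over plus records. By $\psi(u)\le u^r$ and (a), each $s'\le\sigma$ contributes $\Lambda^{-r}\tilde O(n^c\sigma^\gamma)$. By $\psi(u)\le u$ and the mirror image of (b), each $s'>\sigma$ contributes $\Lambda\tilde O(n^c\sigma^\gamma)$. The second case does not occur when $\sigma=h$.

Sum the second inequality over minus records. Claim (b) for $s\ge\sigma$, and the mirror image of (a) for $s<\sigma$, give $\Lambda\tilde O(n^c\sigma^\gamma)$. Taking $\sigma=h$, and then $\sigma$ as small as allowed, gives the stated bounds.

Finally, clip $\lambda_i$ to $[(n^c\Lambda)^{-1},n^c\Lambda]$. This adds at most $(n^c\Lambda)^{-r}$ for each record. There are at most $n^{1-\gamma}|J|^\gamma$ records of each sign, so by (2) the addition is at most $\Lambda^{-r}n^c|J|^\gamma$. ∎

### A.4 Proof of Lemma 4

Consider a positive leaf. By (3), a run of fills and rests lowers an account by at most $\kappa/4$.

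Once $j$ has moved above an account, that account has reached $3\kappa$. It is drained only when above $\kappa$, and a round changes it by at most 2, so it is never negative again. Hence only the account at the highest value ever taken by $j$ can be negative, and it is at least $-\kappa/4$.

After a fill, the account is below $3\kappa+2$. By (3), a run of drains and $k'$ rests raises it by at most $3\delta k'+\kappa/4$. This gives the bound on the positive balances. It also bounds the growth over $k$ rounds by $O(m\kappa+\delta k)$.

It remains to bound the growth by $O(wk+\sqrt{Hk})$. Suppose $z$ accounts are used in the $k$ rounds. Only accounts $j-2,j-1,j$ are ever used, so $j$ passes from one side to the other of at least $z-4$ accounts. An account above $j$ has balance at most $\kappa$, and must reach $3\kappa$ to be passed. An account below $j$ has balance at least $3\kappa-\kappa/4$, and must fall to $\kappa$. By (3), either change takes at least $\kappa/(4w)$ uses. Thus $z\le4+4wk/\kappa$. By (3) and Cauchy–Schwarz, the growth is at most
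$$2wk+\sqrt{Hzk}\le4wk+2\sqrt{Hk}.\qquad∎$$

### A.5 Proof of Lemma 5

Write $L$ for any factor $\exp(O(\sqrt{\log T}))$ and $K$ for any factor $\exp(O(\log^{3/4}T))$. Then $H,B\le L$ and $n^{O(1)}L^{O(D)}\le K$. Since $3^D\le K$, it suffices to treat one class of rounds. By induction from the root, every node satisfies
$$\Lambda\le|V|^{-c},\qquad \xi:=S'|V|^2\ge\Lambda^4. \tag{6}$$
In particular, nodes have depth less than $D$.

**Step 1: a stream of level $j$ has at most $h_j$ sessions.** Suppose a stream has $h$ sessions and promotes one, so that $h>B$. A *run of position $v$* is a maximal block of consecutive sessions that all lie at or above $v$, or all at or below $v$. Call it *long* if it has more than $B$ sessions at $v$. Each session belongs to two runs of its own position, so there are at most $2h/B$ long runs.

Suppose a phase is ended by a third position. Consider the stretch from its first session to the first session of the next phase. A promoted session at the middle position lies in a long run that excludes one of the other two positions. So a boundary of that run falls between two consecutive sessions of the stretch. Different stretches use different boundaries, so at most $4h/B$ phases end in this way. At most $h/B$ phases end because they are full, and one is unfinished.

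There are therefore at most $6h/B$ phases, which proves the claim by induction. It follows that there are $O(\sqrt{\log T})$ levels, that each node has at most $L$ streams and copies of the rule, and that $h_js_j\le LS'$. At most $K$ nodes and leaves are open at any time.

**Step 2: leaf parameters.** A leaf child of a node has
$$m\le2n^2\Lambda^{3-4\gamma}\le2n^2\Lambda,\qquad \zeta/m\le\Lambda\zeta^\gamma\le\Lambda\xi^\gamma. \tag{7}$$
If $m>1$, then $\zeta^{1-\gamma}>m/2$, so its budget satisfies $s\ge1/(4\delta^2)$. For $k\le s$, (6) and (7) give
$$\min\{wk,m\kappa\}\le Hmw^ck^\gamma\le Kk^\gamma,\qquad \delta k\le(\zeta^{1-\gamma}/m)\,w^ck^\gamma\le k^\gamma.$$
By Lemma 4, its growth over $k$ rounds is at most $Kk^\gamma$.

**Step 3: the live weight of a node.** Fix an interval $I$. We treat positive growth, as the negative case is symmetric.

Among leaves opened by the end of $I$, call one *live* if it is still open, or if no round with mean left of its cell has entered a stream between its closing and the end of $I$. Its *weight* is its total positive balance, taken at closing or at the end of $I$, plus $m\min\{H/w,\sqrt{H|I|}\}$.

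Suppose a child is a live leaf or has one as a descendant. Then its stream has no later session at a lower position. Any later session at the same position therefore has larger $\tau^+$. So the child's session is a plus record among the stream's sessions with the same $(\tau^+,\tau^-)$. In particular, a node has at most $nL$ live leaf children.

We claim that the live leaves below a node have total weight at most
$$K\psi(\lambda)|V|^cS'^\gamma=K\psi(\lambda)\xi^\gamma/|V|. \tag{8}$$

First consider leaf children. If $\lambda\ge1$, Lemma 4 bounds each weight by $O(H)(m^2+\zeta/m)/w$. By (6) and (7), this is at most $n^{O(1)}L\Lambda\xi^\gamma/|V|$. If $\lambda<1$, each weight is at most $2Hm/w$, and (2), (6) and (7) give
$$m\le2n^2\Lambda^{4\gamma-r}\le2n^2\psi(\lambda)\xi^\gamma.$$

Next suppose (8) holds for node children with constant $K'$. By Lemma 3, the children belonging to one copy of the rule contribute at most
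$$K'w^cs_j^\gamma\cdot Ln^c\psi(\lambda)h_j^\gamma\le LK'\psi(\lambda)|V|^cS'^\gamma.$$
The constant thus grows from $K'$ to $L(K'+n^{O(1)})$ at each depth, which proves (8).

**Step 4: a clock.** The *charge* of a leaf is its budget. The charge of a non-root node is its budget times the duration of its step in Lemma 3. Each charge is incurred at opening and again at closing. Let $\omega(I)$ be $|I|$ plus the charges incurred in $I$.

The charges of a node's children total at most $LS'$, and so do their budgets. Summing over depths gives $\omega([S])\le KS$.

**Step 5: the positive growth over $I$ is at most $K\omega(I)^\gamma$.** Leaves that are open throughout $I$ contribute at most $K|I|^\gamma$, by Steps 1 and 2. A leaf that opens in $I$ and stays open contributes at most its weight. Closed leaves have balance zero.

Next consider a ledger account that receives no transfer in $I$. It can have positive growth only if it is cleaned and stays at least 2 throughout $I$. The priority rule allows at most one such account, and by (3) it grows by at most $\sqrt{H|I|}$.

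Now consider a ledger account that receives a transfer. Let $u$ be the last moment in $I$ at which it is below 2, or the start of $I$ if there is none. After $u$, no round with mean left of its cell enters a stream, since the account would have been cleanable. So all transfers after $u$ come from live leaves. By (3), cleanings after $u$ add at most $\min\{H/w,\sqrt{H|I|}\}$, and if there are any then some transfer occurs after $u$.

The remaining positive growth is therefore at most the sum of:

- (i) the total weight of live leaves that open or close in $I$;
- (ii) twice the number of ledger accounts that receive a transfer in $I$.

*Bounding (i).* Each such leaf is, or descends from, a child that opens or closes in $I$ and whose parent is open throughout $I$. There are at most $K$ such parents. Fix one.

It has at most $nL$ live leaf children. One that opens or closes in $I$ has budget $s\le\omega(I)$. By Step 2 its positive balance is at most $Ks^\gamma$. The other part of its weight is at most $\sqrt{H|I|}$ if $m=1$, and at most $H/\delta\le2H\sqrt s$ otherwise.

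In each copy of the rule, the node children that open or close in $I$ form an interval $J$ of steps, and $s_jd(J)\le\omega(I)$. By (8), Lemma 3 and (6), they contribute at most
$$Kw^cs_j^\gamma\cdot Ln^c\Lambda\,d(J)^\gamma\le K\omega(I)^\gamma.$$

*Bounding (ii).* For a given width, resolution and sign there are at most $1/\delta$ ledger accounts. So those with $\delta\ge1/(2n\sqrt{\omega(I)})$ number at most $K\sqrt{\omega(I)}$.

Consider a leaf with smaller $\delta$ that closes in $I$. If $m>1$, its budget would exceed $\omega(I)$, which is impossible. So $m=1$, and by (6) its parent has budget at least $(n\delta)^{-2}>\omega(I)$. That parent is then open throughout $I$. There are at most $K$ such parents, each with at most $2n$ accounts of this kind. This completes Step 5.

**Step 6: summing over intervals.** The signed error at a forecast value is the sum of the balances of the accounts with that value. Balances start at zero, so over any partition of time into intervals, their absolute changes total at most twice their growth. Extend $k$ disjoint intervals to a partition into $k'\le2k+1$ intervals $I_j$. By Step 5 and concavity,
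$$\sum_j\mathrm{Cal}(I_j)\le K\sum_j\omega(I_j)^\gamma\le Kk'^{\,1-\gamma}\omega([S])^\gamma\le Kk^{1-\gamma}S^\gamma.\qquad∎$$

### A.6 Proof of Theorem 1

Lemmas 1, 2 and 5 give the stated bound with any admissible $\gamma\ge0.58$ in place of $\gamma_{\rm loc}$. If $0.58$ were admissible, taking $I=[T]$ would contradict the Fact in Section 1.3. Hence $\gamma_{\rm loc}>0.58$, and we may take $\gamma=\gamma_{\rm loc}$. ∎

### A.7 Proof of Theorem 2

We may assume $\gamma>1/2$. Put $c=2\gamma-1$ and $\theta=\theta(\gamma)$. Some random sequence of length at most $h_0$ in $[n_0]$ violates (1). The parameters $n,h,k,\tau$ below are local to this proof.

**Step 1: making the record probabilities uniform.** The *product* of two random sequences replaces each entry $X_i$ of the first by the pairs $(X_i,Y_1),(X_i,Y_2),\ldots$, where $Y$ is a fresh copy of the second. Pairs are ordered lexicographically. A step that is a plus record in both factors is a plus record of the product, and likewise for minus records.

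Take the $d$-fold product, with $n=n_0^d$ and $h=h_0^d$. Conditionally on all factor entries drawn so far, each step has record probabilities at least $\hat a$ and $\hat b$, the products of those of its factors. The quantity $\mathbb E\sum\hat a^\theta\hat b^{1-\theta}$ is the $d$-th power of its original value, and $(\hat a,\hat b)$ takes only $d^{O(1)}$ values.

Keep only the steps with the value $(\alpha,\beta)$ that contributes most. Deleting steps destroys no records. The expected length $\bar h$ of the remaining sequence satisfies
$$\bar h\,\alpha^\theta\beta^{1-\theta}\ge e^{\Omega(d)}n^ch^\gamma,\qquad \alpha,\beta\ge e^{-O(d)}. \tag{9}$$

Since $\theta\le1/2$, we may reflect the sequence so that $\alpha\le\beta$. If $\theta=1/2$, we also take the product with its reflection, which preserves (9) and makes $\alpha=\beta$. In either case $k=\lceil(\beta/\alpha)^{1/(1-\gamma)}\rceil$ satisfies
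$$k^\gamma/\alpha\le k/\beta,\qquad k^c\le2(\beta/\alpha)^\theta. \tag{10}$$

**Step 2: the adversary.** Concatenate $k$ independent copies of the sequence, called *blocks*, adding $(\rho-1)n$ to the ranks of block $\rho$. Put
$$N=kn,\qquad \Delta=\frac1{4N},\qquad \Gamma=N\ln^3T,\qquad \tau=\lceil(C\Gamma)^2\rceil,$$
where $C$ is a large constant. Turn each rank $Z$ into an *epoch* of $\tau$ independent Bernoulli labels with mean $(N+2Z)\Delta$. Take $d=\lfloor\epsilon_0\ln T\rfloor$, with $\epsilon_0$ small enough that $kh\tau\le T$. Any remaining labels are arbitrary.

Cut $[0,1]$ into bins of width $\Delta$, and let $R_j$ be the cumulative signed error of the forecasts in bin $j$. Merging forecast values into bins can only reduce calibration error.

By Azuma's inequality, outside an event of probability $T^{-\omega(1)}$, any $m$ consecutive uses of a bin have $|\sum(y_t-\mu_t)|\le\sqrt m\ln T$. The exceptional event is negligible in all expectations below. Outside it, a bin at distance $i\Delta$ below all the means of a period loses at most $N\ln^2T/i$ during that period. Summing over $i$ gives:

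> (∗) Over any period, the bins lying at least $\Delta$ below all its means decrease by at most $\Gamma$ in total. The bins lying at least $\Delta$ above all its means increase by at most $\Gamma$ in total.

**Step 3: epochs create error.** Consider an epoch with mean $\mu$, and let $F$ be the total absolute change of the $R_j$ during it. Since $\mu$ is a bin boundary, testing with the sign of $\mu-p$ gives $\mathbb EF\ge\mathbb E\sum|\mu-p_t|$. Also
$$F\ge\Big|\sum(y_t-\mu)\Big|-\sum|\mu-p_t|.$$
Hence $\mathbb EF=\Omega(\sqrt\tau)$, conditionally on the past.

Call a bin *low* for this epoch if its right endpoint is at most $\mu+\Delta$, and *high* if its left endpoint is at least $\mu-\Delta$. Let $U^+$ be the positive growth of the low bins during the epoch, and $U^-$ the negative growth of the high bins. By (∗), all other growth is at most $2\Gamma$. Over all epochs, the absolute changes total at most twice the growth. So for large $C$, the variables $G^\pm=(U^\pm-3\Gamma)_+$ satisfy
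$$\mathbb E\sum_{\text{epochs}}(G^++G^-)=\Omega(k\bar h\sqrt\tau). \tag{11}$$

**Step 4: records retain it.** Let $I_\rho$ be the time interval of block $\rho$, and let $I_0$ be their union.

A plus record of a block is a plus record of the whole sequence. Its low bins lie at least $\Delta$ below all later means, and remain low for all later epochs. List the plus records with $G^+>0$. By (∗), the bins that are low for one listed epoch lose at most $\Gamma$ before the next listed epoch, or before the end of $I_0$. They lose at most another $\Gamma$ during the next listed epoch. Therefore
$$\sum_{\text{plus records}}G^+\le\mathrm{Cal}(I_0). \tag{12}$$

For minus records we work within block $\rho$. Its *region* consists of the $2n$ bins adjacent to its possible means, and different blocks have disjoint regions. Every high bin lies in the region or above it. The bins above it lie at least $\Delta$ above all means of the block.

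Apply the preceding argument to the negative balances, measuring the bins above the region from the start of the block. If $m\ge1$ minus records are listed, there are $2m+1\le3m$ periods, each losing at most $\Gamma$. So
$$\sum_{\text{minus records of block }\rho}G^-\le\sum_{j\in\text{region }\rho}|R_j(\text{end of }I_\rho)|+\mathrm{Cal}(I_\rho).$$
Each $|R_j|$ on the right is at most the sum of its absolute changes over the blocks. The regions are disjoint, so
$$\sum_\rho\ \sum_{\text{minus records of block }\rho}G^-\le2\sum_{\rho=1}^k\mathrm{Cal}(I_\rho). \tag{13}$$

**Step 5: conclusion.** Condition on the factor entries drawn so far and on all play through an epoch. This determines $G^\pm$. The epoch is then a plus record of its block with probability at least $\alpha$, and a minus record with probability at least $\beta$.

Let $\mathcal V=\mathbb E\max_I\mathrm{Cal}(I)/|I|^\gamma$. Since $|I_0|\le kh\tau$ and $|I_\rho|\le h\tau$, (10)–(13) give
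$$\Omega(k\bar h\sqrt\tau)\le\Big(\frac{k^\gamma}\alpha+\frac{2k}\beta\Big)(h\tau)^\gamma\,\mathcal V\le\frac{3k}\beta(h\tau)^\gamma\,\mathcal V.$$
Using $\tau=(kn)^2\,\mathrm{polylog}\,T$, then (10) and (9),
$$\mathcal V\ge\frac{\bar h\beta}{h^\gamma(kn)^c\,\mathrm{polylog}\,T}\ge\frac{\bar h\,\alpha^\theta\beta^{1-\theta}}{n^ch^\gamma\,\mathrm{polylog}\,T}\ge T^{\Omega(1)}.\qquad∎$$

### A.8 Proof of Corollary 1

Write $g=\gamma_{\rm glob}$. Theorem 1 gives $g\le\gamma_{\rm loc}$. The criterion for equality is then Definition 3.

We next recover Noarov's symmetric inequality in our notation:
$$W_{1/2}(n,h)\le n^{2g-1}h^g. \tag{14}$$
If it failed, run Section A.7 with $\gamma=g$ and $\theta=1/2$. Then $k=1$, and only the interval $I_0$ appears. For each $d$, take the smallest $T\ge2$ with $T\ge h\tau$ that is large enough for Step 2. We obtain $\mathbb E\,\mathrm{Cal}(I_0)\ge T^{g+\Omega(1)}$. Fill the remaining rounds with all ones or all zeros, chosen by a fair coin. This preserves the positive or the negative errors, hence half the error in expectation, contradicting the definition of $g$.

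Since $\theta(\gamma)=1/2$ for $\gamma\ge3/5$, (14) shows that $\max(g,3/5)$ is admissible.

It remains to show that $\gamma=g+0.011$ is admissible when $\gamma<3/5$. Hölder's inequality and (14) give
$$W_\theta(n,h)\le(n^{2g-1}h^g)^{2\theta}\min(n,h)^{1-2\theta}.$$
If $h\le n$, or if $h>n$, this is at most $n^{2\gamma-1}h^\gamma$ provided that $2\theta(2-3g)\ge2-3\gamma$. To see this, note that the condition is the claim at $h=n$. For $h>n$ the bound grows more slowly in $h$ than the target, and for $n>h$ it grows more slowly in $n$.

The condition rearranges to $0.066(2\gamma-1)\ge(3-5\gamma)(2-3\gamma)$. It holds at $\gamma=0.591$. On $[0.591,0.6]$ the left side increases and the right side decreases, and $\gamma>0.591$ by the Fact in Section 1.3. ∎

### A.9 Proof of Corollary 2

Run the forecaster of Theorem 1 separately on each region of the Venn diagram. The rounds of $I$ in a region form an interval in that forecaster's own time. Sum over the regions inside $f$, using subadditivity and concavity. For optimality, apply Theorem 2 with a constant feature that belongs to a group. ∎
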